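# Exact Penalization with Unbounded Parameters: Semilinear Systems and Scalar Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal choice of parameters in a differential equation on $[0,T]$, penalized by the $L^2$ norm of its residual. Neither the parameters nor the Lipschitz constants of the equation are bounded. The integrand of the cost is $\ell$-Lipschitz in the state. For equations of linear growth, we identify the least penalty threshold valid for all forcing terms and integrands. For $\dot x=Mx+h+b$, with $M$ free in a linear space of matrices, $b$ free and absent from the cost, and $h$ smooth and $L$-Lipschitz in $x$, exactness for all such data is equivalent to a resolvent condition. For normal matrices the threshold is bounded independently of the dimension, and its worst value is $\ell\exp((1/4+o(1))L^2T^2)$ as $L\to\infty$. For scalar autonomous polynomial equations whose coefficients are all free and absent from the cost, every penalty parameter above $2\ell T^{3/2}$ is exact, whatever the degree.

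**Key words:** Optimal control, Exact penalization, Parameter identification, Error bounds, Resolvent conditions.

**Mathematics Subject Classification (2020):** 49K15, 90C48, 34A55.

## 1. Introduction

An exact penalty function replaces a constrained problem by a single unconstrained one. Dem'yanov, Giannessi and Karelin [1] applied this idea to finding an optimal parameter $A\in\mathbb R^m$ in a system $\dot x=f(x,A,t)$. Their Theorem 1 asserts exactness on the whole space under a global Lipschitz hypothesis. It is valid if the integrand is Lipschitz and $\partial f/\partial x$ is bounded uniformly in $A$. As printed, it admits a counterexample (Remark 1).

The strongest later result known to us is due to Dolgopolik and Fominyh [2, Theorem 3]. It covers general controls and requires the nearly feasible part of a sublevel set of the penalty function to be bounded. Recent work treats local exactness [3] and finite-dimensional problems with unbounded feasible sets [4]. In [1, 2] the residual is decreased with the parameter held fixed. The constants then grow exponentially with $|\partial f/\partial x|$, so neither result gives exactness for all Lipschitz integrands even for $\dot x=ax+b$, $(a,b)\in\mathbb R^2$.

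Here the parameter is corrected together with the trajectory. For systems of linear growth this gives an error bound (Section 2) and the sharp threshold that is uniform over forcing terms and Lipschitz integrands (Section 3). The main results follow. Section 4 gives a necessary and sufficient algebraic condition for semilinear systems with an unknown matrix and a free constant term, and the sharp growth of the threshold for normal matrices. Section 5 treats scalar autonomous equations with an unknown polynomial right-hand side, whose solutions may blow up. None of the theorems assumes bounded sublevel sets or the existence of an optimal parameter.

## 2. Systems of differential equations with a free constant term

Fix $T>0$ and $x_0\in\mathbb R^n$, and consider
$$\dot x=f(x,A,t),\qquad x(0)=x_0,\qquad A\in\mathbb R^m. \tag{1}$$
We write $|\cdot|$ for Euclidean and operator norms, $^*$ for transposition, and $\|\cdot\|_p$ for the norm of $L^p(0,T)$, with $\|\cdot\|=\|\cdot\|_2$. As in [1], the unknown is a pair $[z,A]$ in $X=C[0,T]\times\mathbb R^m$, normed by $\max\{\|z\|,|A|\}$. Its *path* is $x(t)=x_0+\int_0^tz$. Put
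$$r=z-f(x(\cdot),A,\cdot),\qquad \varphi(z,A)=\|r\|,\qquad \Omega=\{[z,A]\in X:\varphi(z,A)=0\}.$$
The function $\varphi$ is also defined for $z\in L^2$, and $z$ is continuous whenever $\varphi(z,A)=0$.

In Sections 2–4, $B$ is a linear subspace of $\mathbb R^n$ and
$$A=(a,b)\in\mathbb R^k\times B,\qquad f(x,A,t)=g(x,a,t)+b. \tag{2}$$
Every $f$ has this form with $B=\{0\}$. We assume that $g$ and its derivatives $g_x,g_a$ are continuous and that
$$|g(x,a,t)|\le c(a)(1+|x|), \tag{3}$$
where $c$ is bounded on bounded sets. The growth of $c$ at infinity is unrestricted.

Let $V$ be the space of Lipschitz functions $v:[0,T]\to\mathbb R^n$ with
$$v(T)=0,\qquad \int_0^Tv\,dt\perp B.$$
Define $K\in(0,\infty]$ as the least constant such that
$$\|v\|\le K\|Dv\|_\infty,\qquad Dv:=\dot v+g_x(x(t),a,t)^*v, \tag{4}$$
for all $v\in V$, all $a$, and all $C^1$ paths $x$ starting at $x_0$.

**LEMMA 1.** *Let $z_j\in L^2$ have paths $x_j$, and let $A_j=(a_j,b_j)$. Suppose that $|a_j|$, $\|x_j\|_1$ and $\varphi(z_j,A_j)$ are bounded. Then, along a subsequence, $A_j\to A$, $z_j\to z$ weakly in $L^2$, $x_j\to x$ uniformly, and $\varphi(z,A)\le\liminf\varphi(z_j,A_j)$.*

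*Proof.* By (3), the functions
$$x_j(t)-x_0-tb_j=\int_0^t\big(g(x_j,a_j,s)+r_j\big)\,ds$$
are uniformly bounded. Integrating in $t$ shows that $b_j$ is bounded. Hence $x_j$ is uniformly bounded, and $z_j=g(x_j,a_j,\cdot)+b_j+r_j$ is bounded in $L^2$. Now use weak compactness, the Arzelà–Ascoli theorem and the weak lower semicontinuity of the norm. □

Let $\varphi(z,A)>0$ and $w=r/\|r\|$. For $u\in C[0,T]$ and $\beta\in B$, put $\xi(t)=\int_0^tu$. As in [1, Lemma 1], the derivative of $\varphi$ in the direction $[u,(0,\beta)]$ is
$$\varphi'(u,\beta)=\int_0^T(w,\;u-g_x\xi-\beta)\,dt. \tag{5}$$

**LEMMA 2.** *Let $K<\infty$, $\kappa\ge0$, $z\in L^2$ and $\varphi(z,A)>0$. If $\varphi'(u,\beta)\ge-\kappa\|\xi\|_1$ for all $u$ and $\beta$, then $K\kappa\ge1$.*

*Proof.* Since (5) is linear, $|\varphi'(u,\beta)|\le\kappa\|\xi\|_1$. Taking $u=0$ gives $\int w\perp B$. By the Hahn–Banach theorem, $\varphi'(u,0)=\int(q,\xi)\,dt$ for some $q$ with $\|q\|_\infty\le\kappa$. Since $u$ is arbitrary, Fubini's theorem yields
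$$w(t)=\int_t^T(g_x^*w+q)\,ds\quad\text{a.e.}$$
Thus $w\in V$ and $Dw=-q$. Moreover, $z=f+\|r\|w$ is continuous, so (4) applies and gives $1=\|w\|\le K\kappa$. □

**LEMMA 3.** *Let $K<K'<\infty$. For each $[z,(a,b)]\in X$ there is a point $[\bar z,(a,\bar b)]\in\Omega$ whose path satisfies*
$$\|\bar x-x\|_1\le K'\varphi(z,(a,b)).$$

*Proof.* By Lemma 1, the function $\|\bar x-x\|_1+K'\varphi(\bar z,(a,\bar b))$ attains its minimum over $(\bar z,\bar b)\in L^2\times B$. If $\varphi$ were positive at a minimizer, Lemma 2 would apply there with $\kappa=1/K'$ and give $K\ge K'$. So the minimizer is feasible. Comparison with $(z,b)$ proves the estimate. □

## 3. Optimal parameters: the case of a Lipschitz integrand

Let $F(x,a,t)$ be continuous and $\ell$-Lipschitz in $x$, with $\ell$ independent of $a$ and $t$. Put
$$J(z,A)=\int_0^TF(x(t),a,t)\,dt,\qquad \psi_\lambda=J+\lambda\varphi .$$
The problem is to minimize $J$ on $\Omega$. A point is *stationary* for $\psi_\lambda$ if the lower Dini derivative there is nonnegative in every direction.

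**THEOREM 1.** *Let $f$ satisfy the assumptions of Section 2.*

*(a) If $K<\infty$ and $\lambda>K\ell$, then $\inf_X\psi_\lambda=\inf_\Omega J$. The two problems have the same global minimizers and the same local minimizers, and every stationary point of $\psi_\lambda$ lies in $\Omega$.*

*(b) If $0\le\lambda<K$, there are a continuous forcing term $h(t)$ and an integrand with $\ell=1$ such that, for the system $\dot x=f+h$, the minimum of $J$ on $\Omega$ is attained and exceeds $\inf_X\psi_\lambda$.*

A forcing term does not change $K$. Thus $K\ell$ is the least threshold valid for all forcing terms and all $\ell$-Lipschitz integrands.

*Proof.* (a) Choose $K'>K$ with $K'\ell<\lambda$. For the point $[\bar z,\bar A]$ supplied by Lemma 3,
$$\psi_\lambda(z,A)\ge J(\bar z,\bar A)+(\lambda-K'\ell)\varphi(z,A). \tag{6}$$
This proves the claims about infima and global minimizers.

At an infeasible stationary point we would have $\ell\|\xi\|_1+\lambda\varphi'(u,\beta)\ge0$ for all $u,\beta$. Lemma 2 would then give $K\ell\ge\lambda$. So stationary points are feasible, and local minimizers of $\psi_\lambda$ are local minimizers of $J$ on $\Omega$.

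Conversely, let $[z,A]$ be a local minimizer of $J$ on $\Omega$, and let $[z_j,A_j]\to[z,A]$ in $X$. The points $[\bar z_j,(a_j,\bar b_j)]$ supplied by Lemma 3 satisfy $\|\bar x_j-x\|_1\to0$. By Lemma 1, $\bar x_j\to x$ uniformly. The integrated equation gives $\bar b_j\to b$, and then the equation itself gives $\bar z_j\to z$. By (6), $\psi_\lambda(z_j,A_j)\ge J(z,A)$ for large $j$.

(b) Choose $a,x,v$ as in (4) with $\|v\|>\lambda\|Dv\|_\infty$. For $\varepsilon\in(0,1]$ and $N>0$, put
$$h=\dot x-g(x,a,t)-\varepsilon v,\qquad F(y,a',t)=|y-x(t)|+N|a'-a|/T.$$
For the forced system, $\psi_\lambda(\dot x,(a,0))=\lambda\varepsilon\|v\|$. Its feasible set is nonempty by (3). By Lemma 1, $J$ attains its minimum there, say at the path $y_\varepsilon$ with parameter $(a_\varepsilon,b_\varepsilon)$.

Put $e=x-y_\varepsilon$. If (b) is false, then for all $\varepsilon$ and $N$
$$\|e\|_1+N|a_\varepsilon-a|\le\lambda\varepsilon\|v\|. \tag{7}$$
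Fix $N$ and let $\varepsilon\to0$. Lemma 1, applied to the unforced system, shows that $e\to0$ uniformly. We have
$$\dot e=g(x,a,t)-g(y_\varepsilon,a_\varepsilon,t)-b_\varepsilon+\varepsilon v .$$
Take the scalar product with $v$ and integrate by parts, using $e(0)=v(T)=0$ and $\int(v,b_\varepsilon)\,dt=0$. For small $\varepsilon$ this gives
$$\varepsilon\|v\|^2\le(\|Dv\|_\infty+o(1))\|e\|_1+C|a_\varepsilon-a|.$$
Here $C$ depends on $v$ and on a bound for $g_a$ near $(x(\cdot),a)$, but not on $N$. By (7), $\|v\|\le\lambda(\|Dv\|_\infty+C/N)$. For large $N$ this contradicts the choice of $v$. □

If $|g_x|\le L$, Gronwall's inequality gives
$$\|v\|\le T^{3/2}e^{LT}\|Dv\|_\infty\quad\text{whenever }v(T)=0. \tag{8}$$
So Theorem 1(a) with $B=\{0\}$ contains the form of [1, Theorem 1] stated in the Introduction. We now turn to systems for which $g_x$ is unbounded.

## 4. Optimal parameters: the case of an unknown matrix

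Consider
$$\dot x=M(a)x+h(x,a,t)+b,\qquad M(a)=\sum_{j=1}^ka_jM_j,\qquad b\in B. \tag{9}$$
Here the $M_j$ are real matrices, and $B$ contains their ranges; for instance, $B=\mathbb R^n$. We call $h$ *admissible* if $h,h_x,h_a$ are continuous and $|h_x|\le L$ for some constant $L$. Then (3) holds.

For a matrix $M$, let $R(s)=(sI-M)^{-1}$ and $p(s)=\det(sI-M)$. Let $d(s)$ be the distance from $s\in\mathbb C$ to the spectrum of $M$.

**LEMMA 4.** *Suppose that $|R(i\omega)|\le C/\min\{d(i\omega),|\omega|\}$ for all real $\omega$ at which the minimum is positive. Then*
$$|R(s)|\le \frac{n(4n+2)^{2n}C}{d(s)}\quad\text{whenever } d(s)>0 \text{ and } |\operatorname{Re}s|\le(2n+1)d(s).$$

*Proof.* Put $d=d(s)$. The $2n+1$ open discs of radius $d$ with centres $i(\operatorname{Im}s+2jd)$, $|j|\le n$, are disjoint. At least $n$ of them contain neither $0$ nor an eigenvalue. Let $s_1,\dots,s_n$ be the centres of such discs. Then
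$$|R(s_j)|\le C/d,\qquad |s-s_j|\le(4n+1)d,\qquad |p(s_j)/p(s)|\le(4n+2)^n.$$
The product $pR$ is a matrix polynomial of degree less than $n$, so Lagrange's formula gives
$$R(s)=\sum_{j=1}^nR(s_j)\frac{p(s_j)}{p(s)}\prod_{l\ne j}\frac{s-s_l}{s_j-s_l}.$$
Since $|s_j-s_l|\ge2d$, the estimate follows. □

**THEOREM 2.** *For the system (9), the following are equivalent.*

*(i) There is a constant $C$ such that, for every $M=M(a)$ and every real $\omega$ with $d(i\omega)>0$,*
$$|(i\omega I-M)^{-1}|\le C/d(i\omega). \tag{10}$$

*(ii) $K<\infty$ for every admissible $h$, so that Theorem 1(a) applies.*

*(iii) For the integrand $F(x)=\sqrt{1+|x-x_0|^2}$ and every smooth $h=h(a,t)$, there is a $\lambda\ge0$ for which $\psi_\lambda$ on $X$ and $J$ on $\Omega$ have the same global minimizers.*

*Under (i), $K\le T^{3/2}\exp(c_nC(LT+1))$, where $c_n$ depends only on $n$.*

*Proof.* (i)⇒(ii). Fix $M=M(a)$ and $v\in V$, and put $y=\dot v+M^*v$. Since $B$ contains the range of $M$, we have $M^*\int v=0$. Hence
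$$v(0)=-\int_0^Ty\,dt,\qquad |y|\le L|v|+|Dv|. \tag{11}$$

Let $\rho>0$. One of the $n+1$ numbers $\rho,3\rho,\dots,(2n+1)\rho$, call it $\gamma$, is at distance at least $\rho$ from the real part of every eigenvalue. On the line $\operatorname{Re}s=\gamma$, Lemma 4 gives $|R(s)|\le C_1/d(s)$ with $C_1=n(4n+2)^{2n}C$. Bounding $d(s)^{-2}$ by the sum of $|s-\mu|^{-2}$ over the eigenvalues $\mu$, we obtain
$$|R(\gamma+i\omega)|\le\frac{C_1}{\rho},\qquad \frac1{2\pi}\int_{\mathbb R}|R(\gamma+i\omega)|^2d\omega\le\frac{nC_1^2}{2\rho}.$$

Put $\hat v(s)=\int_0^Te^{st}v\,dt$ and $[v]=\|e^{\gamma t}v\|$. Integration by parts gives
$$\hat v(s)=-(sI-M^*)^{-1}(\hat y(s)+v(0)).$$
By (11) and the Cauchy–Schwarz inequality, $|v(0)|\le[y]/\sqrt{2\rho}$. Plancherel's theorem now yields
$$[v]\le C_2[y]/\rho,\qquad C_2=C_1(1+\sqrt n/2).$$
Take $\rho=C_2(L+1/T)$. Then $(L+1/T)[v]\le L[v]+[Dv]$, so
$$\|v\|\le Te^{\gamma T}\|Dv\|,\qquad \gamma T\le(2n+1)C_2(LT+1). \tag{12}$$
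This proves (ii) and the bound on $K$.

(ii)⇒(iii) follows from Theorem 1.

(iii)⇒(i). *Step 1.* We show that there is a $K_0$ such that
$$\|v\|\le K_0\|\dot v+M(a)^*v\|_\infty \tag{13}$$
for all $a$ and all $v\in C_c^\infty(0,T)$ with $\int v=0$.

Suppose not. Then there are parameters $a^j$ and such functions $v_j$ with $\|v_j\|>j\|q_j\|_\infty$, where $q_j=\dot v_j+M(a^j)^*v_j$. By (8), $q_j\ne0$ and $|a^j|\to\infty$. Passing to a subsequence, assume that $|a^{j+1}|\ge|a^j|+2$.

Rescale $v_j$ so that
$$\|q_j\|_\infty<1,\qquad \int_0^T(1-|q_j|^2)^{-1/2}dt=2T.$$
This is possible because the integral diverges when $\|q_j\|_\infty=1$, since the smooth function $|q_j|^2$ has an interior maximum. Now $\|q_j\|_\infty\ge\sqrt3/2$, so $\|v_j\|\to\infty$. The function $\xi_j=q_j(1-|q_j|^2)^{-1/2}$ satisfies
$$\nabla F(x_0+\xi_j)=q_j,\qquad \int_0^TF(x_0+\xi_j)\,dt=2T.$$

Take smooth functions $\beta_j(a)$ supported in $|a-a^j|\le1/2$, with $\beta_j(a^j)=1$. Take a smooth $\eta(t)$ vanishing near $0$, with $\eta(T)\ne0$. Put
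$$\xi(a,t)=\sum_j\beta_j(a)\xi_j(t)+\Big(1-\sum_j\beta_j(a)\Big)\eta(t).$$
For each $a$, the function $\xi(a,\cdot)$ vanishes near $0$ but not identically. Define
$$\Phi_a(t)=\int_0^te^{sM(a)}ds,\qquad W(a,\tau)=\min_{b\in B}\int_0^TF\big(x_0+\tau\xi(a,t)+\Phi_a(t)b\big)\,dt.$$

The map $b\mapsto\Phi_a(\cdot)b$ is injective, and $F$ is coercive with positive definite Hessian. So the minimizer is unique, and $W$ is smooth by the implicit function theorem. Also, $W$ is convex in $\tau$ and $W(a,0)=T$. For $\tau>0$ we have $W(a,\tau)>T$, since the identity $\tau\xi+\Phi_ab=0$ would give first $b=0$ and then $\xi=0$. Thus $\partial_\tau W>0$ for $\tau>0$, and $W\to\infty$ as $\tau\to\infty$. The equation $W(a,\tau(a))=2T$ therefore defines a unique smooth function $\tau(a)>0$.

Choose
$$h(a,t)=\tau(a)\,\partial_t\xi(a,t)-M(a)\big(x_0+\tau(a)\xi(a,t)\big).$$
The solutions of (9) are then $x_0+\tau(a)\xi(a,\cdot)+\Phi_ab$, so $\min_\Omega J=2T$.

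For every $C^1$ function $y$,
$$\int_0^T(q_j,y)\,dt=-\int_0^T(v_j,\dot y-M(a^j)y)\,dt. \tag{14}$$
For $y=\Phi_{a^j}b$, the right side is $-\int(v_j,b)\,dt=0$. By convexity, $b=0$ realizes $W(a^j,1)$. Hence $\tau(a^j)=1$, and $[\dot\xi_j,(a^j,0)]$ minimizes $J$ on $\Omega$.

Next let $\dot y=M(a^j)y+v_j$, $y(0)=0$. By (14), the derivative of $\psi_\lambda$ at this minimizer in the direction $[\dot y,0]$ is $-\|v_j\|^2+\lambda\|v_j\|$. For any $\lambda$, it is negative when $j$ is large. This contradicts (iii) and proves (13).

*Step 2.* Inequality (13) holds for complex $v$ with the constant $2K_0$. We use it to verify the hypothesis of Lemma 4. The product $|R(i\omega)|\min\{d(i\omega),|\omega|\}$ is unchanged when $a$ and $\omega$ are multiplied by the same positive number. So we may assume that the minimum equals $1$.

Fix $\chi\in C_c^\infty(0,T)$ with $\int\chi=1$. Put $\partial=-d/dt$, and let $P(s)$ be the matrix polynomial $p(s)(sI-M^*)^{-1}$. For a unit vector $u\in\mathbb C^n$, the function
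$$v=\partial P(\partial)[\chi e^{-i\omega t}u]$$
has zero mean and satisfies
$$\hat v(i\omega)=i\omega P(i\omega)u,\qquad \dot v+M^*v=-\partial p(\partial)[\chi e^{-i\omega t}u].$$
Each of the $n+1$ roots $\mu$ of $sp(s)$ satisfies $|i\omega-\mu|\ge1$. Moreover,
$$\partial p(\partial)[\chi e^{-i\omega t}]=i\omega\,p(i\omega)\,e^{-i\omega t}\prod_\mu\Big(1+\frac{\partial}{i\omega-\mu}\Big)\chi .$$
Hence $\|\dot v+M^*v\|_\infty\le c|\omega p(i\omega)|$, where $c$ depends only on $n$ and $\chi$. Since $|\hat v(i\omega)|\le\sqrt T\|v\|$, inequality (13) gives $|R(i\omega)|\le2cK_0\sqrt T$. Lemma 4 with $\operatorname{Re}s=0$ now yields (10). □

Condition (10) holds with $C=1$ for spaces of normal matrices, such as the symmetric, skew-symmetric or circulant ones. It also holds for uniformly diagonalizable spaces. It fails if the space contains a nonzero nilpotent matrix, as one sees by letting $\omega\to0$. In particular, it fails for the space of all matrices when $n\ge2$.

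The free term cannot be omitted. For $\dot x=ax$ with $B=\{0\}$, the solutions of $\dot v+av=1$, $v(T)=0$ show that $K=\infty$.

The bound in Theorem 2 depends on $n$. For normal matrices this dependence can be removed.

**THEOREM 3.** *Let $\mathcal K(L,T)$ be the supremum of $K$ over all dimensions and all systems (9) in which every $M(a)$ is normal and $h$ is admissible with $|h_x|\le L$. Then*
$$\mathcal K(L,T)\le T^{3/2}\exp\Big(\tfrac12(LT+1)^2+3(LT+1)\Big),$$
*and, for fixed $T$,*
$$\lim_{L\to\infty}\frac{\log\mathcal K(L,T)}{(LT)^2}=\frac14 .$$

*Proof. Upper bound.* For $\varepsilon\in(0,1)$, put
$$\alpha=\frac{1+\varepsilon}{2-\varepsilon}\Big(L+\frac1T\Big)^2,\quad q_0=\sqrt{\alpha/\varepsilon},\quad \gamma=q_0/\varepsilon,\quad \theta(t)=\gamma t+\frac{\alpha t^2}2 .$$
Let $v\in V$ and $y=\dot v+M^*v$. We claim that
$$(L+1/T)\|e^\theta v\|\le\|e^\theta y\|. \tag{15}$$

Expand in an orthonormal eigenbasis of $M^*$ in $\mathbb C^n$. By (11), it suffices to treat scalar functions with $\dot v+\mu v=y$, $v(T)=0$ and $v(0)=-\int y$. Put
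$$u=e^{\theta+it\operatorname{Im}\mu}v,\qquad \eta=e^{\theta+it\operatorname{Im}\mu}y,\qquad q=\operatorname{Re}\mu-\dot\theta .$$
Then $\dot u+qu=\eta$, $\dot q=-\alpha$ and $|u(0)|^2\le\|\eta\|^2/(2\gamma)$.

Let $\sigma=(2-\varepsilon)\min\{q,q_0\}$. Expanding $\|\eta-\sigma u\|^2\ge0$ and integrating by parts gives
$$\int_0^T\big(-\dot\sigma+\sigma(2q-\sigma)\big)|u|^2dt\le\|\eta\|^2+\sigma(0)|u(0)|^2\le(1+\varepsilon)\|\eta\|^2.$$
Where $q<q_0$, the coefficient of $|u|^2$ equals $(2-\varepsilon)(\alpha+\varepsilon q^2)$. Where $q>q_0$, it is at least $(2-\varepsilon)\varepsilon q_0^2=(2-\varepsilon)\alpha$. So $(2-\varepsilon)\alpha\|u\|^2\le(1+\varepsilon)\|\eta\|^2$, which is (15).

Combining (15) with (11), we get
$$\|v\|\le Te^{\theta(T)}\|Dv\|. \tag{16}$$
The choice $\varepsilon=1/2$ gives the stated bound. Letting $L\to\infty$ and then $\varepsilon\to0$ shows that the upper limit is at most $1/4$.

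*Lower bound.* Fix $\varepsilon\in(0,1/4)$. Put $\tau=\varepsilon T$, $\alpha=(1-2\varepsilon)^2L^2/2$, and
$$G(t)=e^{-\alpha(t-\tau)^2/2},\qquad U(t,s)=(\pi\alpha)^{-1/4}G(t)\,e^{-(s-\alpha(t-\tau))^2/(2\alpha)} .$$
Then $\partial_tU+sU=2(s-\alpha(t-\tau))U$, and therefore
$$\int_{\mathbb R}U^2ds=G^2,\qquad \int_{\mathbb R}(\partial_tU+sU)^2ds=2\alpha G^2 .$$
Approximate both integrals, uniformly in $t\in[0,T]$, by Riemann sums on one finite grid. This gives a smooth $u:[0,T]\to\mathbb R^\nu$ and a real diagonal matrix $S$ such that
$$G/2\le|u|\le2G,\qquad |\dot u+Su|\le(1-\varepsilon)L|u|.$$

Fix smooth nonnegative functions $\zeta$ and $\chi$, independent of $L$. Let $\zeta=1$ on $[0,T-\tau]$ and $\zeta(T)=0$. Let $\chi$ be supported in $(0,2\tau)$, with $\int\chi=1$. On $\mathbb R^{2\nu}=\mathbb C^\nu$, define a real normal matrix $M$ by $M^*=S+i\omega I$. Put
$$v_1=\zeta e^{-i\omega t}u,\qquad \beta=\int_0^Tv_1\,dt,\qquad v=v_1-\chi\beta .$$
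Then $v(T)=0$ and $\int v=0$.

As $\omega\to\infty$, integration by parts and the Riemann–Lebesgue lemma give $i\omega\beta\to u(0)$. So $\beta\to0$ and $M^*\beta\to u(0)$. Hence $y=\dot v+M^*v$ satisfies, uniformly in $t$,
$$|y|\le(1-\varepsilon)L|v_1|+\chi|u(0)|+|\dot\zeta||u|+o(1).$$
On the support of $\chi$ we have $|u(0)|\le4|v_1|$. Thus, for $L\ge4\|\chi\|_\infty/\varepsilon$ and sufficiently large $\omega$,
$$|y|\le L|v|+\delta,\qquad \|v\|\ge\tfrac12\sqrt\tau\,G(0),\qquad\text{where } \delta=3\|\dot\zeta\|_\infty G(T-\tau).$$

Regarding $y$ and $v$ as real vectors, define
$$H(t)^*=-\frac{L^2\,y\,v^*}{(L|v|+\delta)^2}.$$
Then $H$ is continuous, $|H|\le L$, and
$$|y+H^*v|=|y|\Big(1-\frac{L^2|v|^2}{(L|v|+\delta)^2}\Big)\le2\delta .$$
For the system $\dot x=aMx+H(t)x+b$, $b\in\mathbb R^{2\nu}$, inequality (4) at $a=1$ gives
$$K\ge\frac{\|v\|}{2\delta}\ge c\exp\Big(\frac\alpha2\big((T-2\tau)^2-\tau^2\big)\Big),$$
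with $c>0$ independent of $L$. Let $L\to\infty$ and then $\varepsilon\to0$. □

## 5. Optimal parameters: the case of an unknown polynomial

Now let $n=1$ and
$$f(x,A)=A_1+A_2x+\dots+A_mx^{m-1},\qquad A\in\mathbb R^m. \tag{17}$$
For $m\ge3$, condition (3) fails and solutions may blow up. We shall correct all the coefficients at once, by interpolating the given path with an exact solution.

**LEMMA 5.** *Let $\xi_0<\dots<\xi_m$ and $\tau_1,\dots,\tau_m>0$. There is exactly one polynomial $Q$ of degree less than $m$ that is positive on $[\xi_0,\xi_m]$ and satisfies*
$$\int_{\xi_{i-1}}^{\xi_i}\frac{d\xi}{Q(\xi)}=\tau_i,\qquad i=1,\dots,m.$$
*It depends continuously on the data.*

*Proof.* Two solutions agree somewhere in each of the $m$ open intervals, so they coincide.

Let a sequence of solvable data converge to data as in the lemma. Write the solutions as $Q_j=c_jP_j$, where $c_j>0$ and $P_j$ has a unit coefficient vector. Along a subsequence, $P_j\to P\ne0$ and $c_j\to c\in[0,\infty]$. Clearly $P\ge0$ on $[\xi_0,\xi_m]$. Also $c>0$, since the integrals stay bounded.

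Suppose that $c=\infty$. The integrals do not tend to zero, so $P$ has a zero in each closed interval $[\xi_{i-1},\xi_i]$. A zero shared by two intervals is multiple, because $P\ge0$. Thus $P$ has at least $m$ zeros counted with multiplicity, which is impossible.

Hence $Q_j\to Q=cP$. By Fatou's lemma $1/Q$ is integrable on $[\xi_0,\xi_m]$. So $Q$ is positive there and solves the limit problem. This shows that solvability is a closed condition and, by uniqueness, that the solution is continuous in the data.

For fixed $\xi_i$, the map $Q\mapsto(\tau_1,\dots,\tau_m)$ is continuous and injective on a nonempty open subset of $\mathbb R^m$. Its image is open by invariance of domain. The image is also closed in $(0,\infty)^m$, so it equals $(0,\infty)^m$. □

We use the Knaster–Kuratowski–Mazurkiewicz lemma [5] in the following form. If closed sets $C_1,\dots,C_m$ cover a simplex with $m$ vertices, and each $C_i$ misses the face opposite the $i$-th vertex, then the sets have a common point.

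**LEMMA 6.** *For the equation (17), every $[z,A]\in X$ and every $\varepsilon>0$, there is a point of $\Omega$ whose path $y$ satisfies*
$$\|x-y\|_\infty\le2\|r\|_1+\varepsilon .$$

*Proof.* Put $P=f(\cdot,A)$ and $W=\|r\|_1$. We may assume that $W>0$. Replacing $x$ by $-x$ if necessary, we may also assume that $x(T)\ge x_0$. For $e\in C^1[0,T]$, the set
$$N(e)=\{e(t):|\dot e(t)|\le|r(t)|\}$$
has measure at most $\int_{\{|\dot e|\le|r|\}}|\dot e|\,dt\le W$.

*Step 1: the path is almost increasing.* We claim that $x(s)-x(t)\le W$ for $s<t$. Otherwise choose $c\in(x(t),x(s))$ outside $N(x)\cup\{x_0\}$. Whenever $x=c$, the derivative $\dot x$ is nonzero and has the sign of $\dot x-r=P(c)$. So the level $c$ is always crossed in the same direction. But it is crossed downward in $(s,t)$. It is also crossed upward, in $(0,s)$ if $c>x_0$ and in $(t,T)$ if $c<x_0$. This contradiction proves the claim.

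Put $\delta=W+\varepsilon$ and $u(t)=\max_{s\le t}x(s)+\varepsilon t/T$. Then $u$ is continuous and strictly increasing, $u(0)=x_0$, and $0\le u-x\le\delta$.

Given a partition $0=t_0<\dots<t_m=T$, apply Lemma 5 with $\xi_i=u(t_i)$ and $\tau_i=t_i-t_{i-1}$. The solution of $\dot y=Q(y)$, $y(0)=x_0$ exists on $[0,T]$, is strictly increasing, and satisfies $y(t_i)=u(t_i)$. Put
$$e=x-y,\qquad E_i=\max_{[t_{i-1},t_i]}|e+\delta/2|.$$
Then $-\delta\le e(t_i)\le0$, and the $E_i$ depend continuously on the partition.

*Step 2: every partition satisfies $\min_iE_i\le W+\delta/2$.* Suppose not. Let $k_+$ be the number of intervals on which $\max e>W$, and $k_-$ the number on which $\min e<-\delta-W$. Then $k_++k_-\ge m$.

Consider the polynomials $H_c(\xi)=P(\xi+c)-Q(\xi)$, of degree less than $m$. If $c\notin N(e)$ and $e(t)=c$, then $H_c(y(t))=\dot e(t)-r(t)$ is nonzero and has the sign of $\dot e(t)$.

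If $k_+>0$, choose $c_+>0$ outside $N(e)$ and below all these $k_+$ maxima. This is possible because the available interval is longer than $W$. On each of the $k_+$ intervals, $e$ crosses $c_+$ upward and later downward. Thus $H_{c_+}$ takes the signs $+,-,\dots,+,-$ at $2k_+$ increasing points, which forces $2k_+\le m$.

Likewise, if $k_->0$, there is a $c_-<-\delta$ such that $H_{c_-}$ takes the signs $-,+,\dots,-,+$ at $2k_-$ increasing points. So $2k_-\le m$.

It follows that $2k_+=2k_-=m$. Each of the two polynomials then has $m-1$ zeros to the left of the last of its $m$ points. Hence the coefficient of $\xi^{m-1}$ is negative in $H_{c_+}$ and positive in $H_{c_-}$. But this coefficient does not depend on $c$, a contradiction.

*Step 3: some partition satisfies $\max_iE_i\le W+\delta/2$.* Suppose not. Since $u$ and $y$ increase and agree at the nodes,
$$E_i\le\delta/2+u(t_i)-u(t_{i-1}).$$
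Choose $\eta\in(0,T/m)$ so that $u$ varies by at most $W$ on intervals of length $\eta$. The closed sets $C_i=\{E_i=\max_jE_j\}$ cover the simplex $\{\tau_i\ge\eta,\ \sum\tau_i=T\}$, and $C_i$ misses the face $\tau_i=\eta$. At a common point of the $C_i$, all the $E_i$ exceed $W+\delta/2$. This contradicts Step 2.

For the partition found in Step 3, $\|e\|_\infty\le W+\delta=2W+\varepsilon$. □

**THEOREM 4.** *Consider the equation (17), with any $m\ge1$. Let $F=F(x,t)$ be continuous and $\ell$-Lipschitz in $x$. If $\lambda>2\ell T^{3/2}$, then $\psi_\lambda$ on $X$ and $J$ on $\Omega$ have the same infimum and the same global minimizers.*

*Proof.* Lemma 6 and the inequality $\|r\|_1\le\sqrt T\,\varphi(z,A)$ give
$$\psi_\lambda(z,A)\ge\inf_\Omega J+(\lambda-2\ell T^{3/2})\varphi(z,A)\qquad\text{on }X.$$
Since $\psi_\lambda=J$ on $\Omega$, both claims follow. □

*Remark 1.* Theorem 1 of [1] can fail even when the penalty term and the cost are both globally Lipschitz. Take $n=m=1$, $x_0=0$, $F(x)=-x$, and
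$$f(x,A,t)=\frac{\sin x}{|t|+\varepsilon(A)},\qquad \varepsilon(A)=\frac1{1+A^2}.$$
By Hardy's inequality, $\varphi$ is $3$-Lipschitz in $z$. It is $2$-Lipschitz in $A$, because $\|f_A\|\le|\varepsilon'|\varepsilon^{-3/2}\le2$. The only trajectory is $x=0$, with cost $0$. But the path $x=2\arctan t$ has a fixed negative cost, and its residual
$$r=\frac{2\varepsilon}{(1+t^2)(t+\varepsilon)}$$
satisfies $\|r\|\le2\sqrt\varepsilon\to0$ as $A\to\infty$. So $\inf_X\psi_\lambda<0$ for every $\lambda$.

*Remark 2.* The argument of Section 3 can be localized. Drop (3), and suppose that $\psi_{\lambda_0}$ is bounded below. For some $c>\inf_\Omega J$ and $\delta>0$, let the set $Z=\{\psi_{\lambda_0}<c,\ \varphi<\delta\}\subset L^2\times\mathbb R^m$ be bounded for each fixed $a$. Require (4) only along the $C^1$ paths of $Z$, and the Lipschitz bound on $F$ only near the paths of $Z$.

For large $\lambda$ we have $\{\psi_\lambda<c\}\subset Z$. So for each fixed $a$, either $\psi_\lambda\ge c$, or $\psi_\lambda$ attains its minimum in $Z$ by weak compactness. By Lemma 2 the minimizer is feasible if $\lambda>K\ell$. Hence the infima agree, and for larger $\lambda$ so do the global minimizers. If $Z$ itself is bounded and $F$ is smooth, suitable $K$ and $\ell$ exist automatically. This recovers the assertion of [2, Theorem 3] about global minimizers for the present problem.

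*Remark 3.* The least-squares cost $J=\|x-x^{\rm obs}\|^2$ can also be treated. Estimates (12) and (16) have the form $\|v\|\le K_2\|Dv\|$, and their proofs need only $\dot v\in L^2$. Lemmas 2 and 3 then hold with $\|\cdot\|$ and $K_2$ in place of $\|\cdot\|_1$ and $K$. Lemma 6 gives the same distance estimate with $K_2=2T$. With $J_0=\inf_\Omega J$, we get $\sqrt J\ge\sqrt{J_0}-K_2\varphi$, hence $J\ge J_0-2K_2\sqrt{J_0}\,\varphi$. Thus, for (9) under condition (10), and for (17), the global minimizers coincide when $\lambda>2K_2\sqrt{J_0}$.

*Remark 4.* Several of the tools are borrowed. The penalty function and formula (5) come from [1]. Lemmas 2 and 3 and Theorem 1 follow the standard passage between dual inequalities, error bounds and exact penalties (see [6]). Resolvent estimates on vertical lines were used by Lax [7], and bounds of Gaussian type for differential inequalities go back to Cohen and Lees [8] and Agmon and Nirenberg [9]. Condition (10) is related to the Kreiss matrix theorem and its refinement in [10], which concern families with bounded semigroups; here the spectra may extend arbitrarily far into the right half-plane. The idea of shadowing an approximate orbit by an exact orbit with another parameter appears, for interval maps, in [11].
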